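# Estimating Network Structure in Polynomial Time without Knowing How Events Are Reported

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli autoregressive (BAR) network describes how events at some nodes change the chance of later events at others. Existing guarantees for learning such a network from incomplete records take the reporting probability as an input. We show that this input is unnecessary, both statistically and computationally. Each of $M$ nodes may miss events and report false ones at its own unknown rates. If the edges have strength at least $\beta$, linear programming recovers the directed graph from one trajectory of length $O(\beta^{-2}\log M)$, which is optimal even for complete data. With an additional $\mathrm{poly}(1/\beta)$ observations, the graph can be found in time $\mathrm{poly}(M,1/\beta)$. These results hold for every fixed bound on the total influence on a node and every fixed level of reporting quality. They require no stationarity, mixing or constant degree bound. When events are only missed, we also estimate the reporting rates themselves under a simple graphical condition.

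## 1 Introduction

Police reports, health records and neural recordings list only some of the events that occurred, and they may list some that did not. Such errors distort the apparent network. Suppose node $k$ influences node $m$, and node $j$ is correlated with $k$. Reports at $j$ then carry information about events missed at $k$, so $j$ appears to influence $m$.

Mark, Raskutti and Willett [1] removed this bias by constructing an unbiased estimate of the complete-data likelihood. Their construction needs the reporting probability. In their motivating application, this is the "dark figure of crime", which must be obtained from outside sources and may vary between neighborhoods. With a separate unknown rate at each node, trying all possibilities takes exponential time.

This paper shows that the network can be recovered efficiently from the reported events alone. This is true even when the reporting rates are not identifiable.

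### 1.1 Problem Formulation

Let $\sigma(z)=1/(1+e^{-z})$. The initial state $X_0\in\{0,1\}^M$ is arbitrary. Given the past, the coordinates of $X_{t+1}$ are independent, with
$$X_{t+1,m}\sim\mathrm{Bernoulli}\big(\sigma(\theta_m(X_t))\big),\qquad \theta_m(x)=\nu_m+\sum_jA_{mj}x_j .$$
If $A_{mj}\ne0$, we call $j$ a parent of $m$ and $m$ a child of $j$. Self-loops are allowed.

We observe binary vectors $Z_0,\dots,Z_{T+1}$. Their entries are independent given the process $X$, and
$$\mathbb P(Z_{t,i}=1\mid X)=q_i+(p_i-q_i)X_{t,i}.$$
Thus $p_i$ is a reporting rate and $q_i$ is a false alarm rate. All of $\nu,A,p,q$ are unknown. We assume only that
$$|\nu_m|+\sum_j|A_{mj}|\le r,\qquad p_i-q_i\ge\gamma,$$
for known constants $r\ge1$ and $\gamma\in(0,1]$. The observation model of [1] has $q_i=0$ and $p_i=p$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(r,\gamma)$ and may change between occurrences. We take $M\ge2$ and $\epsilon,\delta\in(0,1/2]$.

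## 2 Related Work

Complete-data rates for BAR processes appear in [2], and corrections for missing covariates in linear models in [3]. The guarantees of [1] assume a known $p>1/\pi$ and rows of $\ell_1$ norm at most one. The spurious edges caused by corrupted data streams are studied in [4].

For static Ising models, Hamilton, Koehler and Moitra [5] handle visible erasures at a cost doubly exponential in the degree. Goel, Kane and Klivans [6] give a polynomial-time algorithm that uses $O(\beta^{-4}\log M)$ independent samples. They require known error rates, or a common rate of visible erasures, and they leave distinct unknown rates as an open problem. We solve the autoregressive analogue of that problem. For static models with unknown flip rates, even a tree is identifiable only up to an equivalence class [7].

When there are no false alarms, $Z_{t,i}=1$ implies $X_{t,i}=1$. Dai et al. [8] use this kind of implication to test conditional independence under unknown dropout rates. Conditioning on all the other parents of a node in this way retains a fraction of the data that is exponentially small in the degree. Degrees in our model can be as large as $r/\beta$, so this approach does not give polynomial bounds.

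### 2.1 Bridge Functions and Calibration

Our estimating equations follow proximal causal inference [9], where lagged observations can serve as proxies [10]. Kallus et al. [11] showed that two "bridge functions" can replace completeness assumptions. They also showed that a minimax estimator can succeed without estimating either bridge consistently. Lemma B.4 below is an instance of their principle. Our task is to construct bridges whose norms do not depend on the degree, and to find polynomial-size families that approximate them.

The second step uses the boosting procedure for multicalibration [12], its connection to loss minimization [13], and polynomial tests for vector-valued calibration [14]. Our exponential loss is a relative of interaction screening [15], and product formulas for unbiased exponentials appear in [6]. Theorem 4.3 uses the classical identification of a latent variable from three independent views; see [16].

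### 2.2 Contributions

- We recover the graph under arbitrary unknown node-specific error rates with the optimal $O(\beta^{-2}\log M)$ observations.
- We give a polynomial-time algorithm for the whole model class. Its sample size exceeds the optimal order by an additive term that does not depend on $M$.
- When there are no false alarms, we recover the edge signs. Under a graphical condition we also estimate the reporting rates and edge weights.

## 3 Proposed Estimation Procedure

We work with windows of three consecutive times. Write $X^-,X,X^+$ for $X_{t-1},X_t,X_{t+1}$, and likewise for $Z$. Let $\hat E$ denote the average over $t=1,\dots,T$. Set
$$\ell=13r/\gamma,\qquad c_1=\gamma e^{-2r}/8 .$$

### 3.1 Unbiased Polynomials

Put $\tilde X_i=(Z_i-q_i)/(p_i-q_i)$. Given a function $F$ on $\{0,1\}^M$, write it as a multilinear polynomial and substitute $\tilde X_i$ for $x_i$. The resulting function $\tilde F$ of $Z$ satisfies
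$$\mathbb E[\tilde F\mid X]=F(X).$$
We cannot compute $\tilde F$, but we need only its existence and a bound on its size.

The poles of $\sigma$ at odd multiples of $i\pi$ obstruct such a bound for $F=\sigma(\theta)$. They are the origin of the threshold $1/\pi$ in [1]. For each affine function $\theta$ of interest, Lemma B.1 supplies an entire function $P$ that cancels the nearby poles while keeping $\widetilde{P(\theta)}$ close to one on average. Both $P$ and $P\sigma$ are bounded by a constant $B_0$ on $|z|\le4\ell$.

### 3.2 A Residual and an Instrument

Fix a pair $(m,j)$. Let $\theta^1$ be $\theta_m$ with $x_j$ set to $1$, and let $P$ be its multiplier. Define
$$\phi^*=\widetilde{P(\theta^1)},\qquad \psi^*=q_m\phi^*+(p_m-q_m)\widetilde{(P\sigma)(\theta^1)},\qquad f^*=1+\widetilde{e^{-\theta_j}},$$
$$h^*=Z_m^+\phi^*(Z)-\psi^*(Z),\qquad g^*=\tilde X_jf^*(Z^-)-1 .$$

If $A_{mj}=0$, the residual $h^*$ is orthogonal to every function of $(Z_j,Z^-)$. If $A_{mj}\neq0$, the instrument $g^*$ correlates with every residual $Z_m^+\phi-\psi$ in which $\phi,\psi$ ignore $Z_j$ and $\phi$ is close to one. We therefore test for an edge by asking whether an orthogonal residual exists.

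### 3.3 Proposed Optimization

Set $B=50B_0$. A *dictionary* $\mathcal D$ is a finite set of functions on $\{0,1\}^M$ that contains the constant $1$, together with a budget $N\ge1$. Let $\mathcal V(\mathcal D)$ consist of the linear combinations whose coefficients have $\ell_1$ norm at most $N$ and whose values at $Z_0,\dots,Z_T$ lie in $[-B,B]$.

Take dictionaries $\mathcal D_j$ and $\mathcal D_{mj}$, where the functions in $\mathcal D_{mj}$ ignore coordinate $j$. Define
$$\mathcal R=\big\{Z_m^+\phi(Z)-\psi(Z):\ \phi,\psi\in\mathcal V(\mathcal D_{mj}),\ \hat E|\phi-1|\le c_1/2\big\},$$
$$D_{mj}=\min_{h\in\mathcal R}\ \max_{f\in\mathcal V(\mathcal D_j),\ i\in\{0,1\}}\ \big|\hat E[h\,Z_j^{\,i}f(Z^-)]\big| . \tag{3.1}$$

When $q=0$, we also solve (3.1) with only $i=1$. For a minimizer $h$ of that program we set $\Gamma_{mj}=-\hat Eh$.

Dualizing the inner maximum turns each problem into a linear program. Its size is polynomial in $T$ and in the sizes of the dictionaries.

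## 4 Learning Rates

The weights cannot be recovered exactly in general. Consider a stationary two-node network with the single edge $1\to2$, with $q=0$ and $p_1<p_2=1$. The pairs $(Z_{t,1},Z_{t+1,2})$ are i.i.d., and the data have exactly the law of a fully observed network with a weaker edge. We therefore measure accuracy up to the constant factor $\kappa=\max\{B,6/(\gamma c_1)\}$.

**Definition 1.** A matrix $D$ has *error* $\epsilon$ if, for all $m,j$,
$$\kappa^{-1}|A_{mj}|-\epsilon\le D_{mj}\le\kappa|A_{mj}|+\epsilon .$$
A matrix $\Gamma$ has *signed error* $\epsilon$ if $|\Gamma_{mj}-\kappa_{mj}A_{mj}|\le\epsilon$ for some numbers $\kappa_{mj}\in[1/\kappa,\kappa]$.

If $\epsilon<\beta/(2\kappa)$, the entries of magnitude above $\epsilon$ include every edge of strength at least $\beta$ and no non-edge. There may be any number of weaker edges.

### 4.1 Statistical Error

Write $Z_S=\prod_{i\in S}Z_i$.

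**Theorem 4.1 (Optimal sample size).** *Use the dictionaries $\{2^{-|S|}Z_S:|S|\le C\log(1/\epsilon)\}$ with $N=B$, requiring $j\notin S$ in $\mathcal D_{mj}$. Suppose that*
$$T\ge C\epsilon^{-2}\log(M/\delta).$$
*With probability at least $1-\delta$, the matrix $D$ has error $\epsilon$ and, if $q=0$, the matrix $\Gamma$ has signed error $\epsilon$.*

*Conversely, let $M\ge16$ and $\beta\le r$. Any method that recovers every graph with edge strengths at least $\beta$, with probability at least $3/4$, needs $T+1\ge4\beta^{-2}\log M$. This holds even if the method observes $X$.*

Missing events, false alarms and ignorance of their rates thus cost only a constant factor in sample size.

### 4.2 Optimization in Polynomial Time

The dictionaries in Theorem 4.1 have size $M^{O(\log(1/\epsilon))}$. Our main result replaces them with small dictionaries learned from the data.

**Theorem 4.2 (Efficient recovery).** *Suppose that*
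$$T\ge C\epsilon^{-2}\log(M/\delta)+\epsilon^{-C}.$$
*There is a randomized algorithm, with running time $(M/(\epsilon\delta))^{C}$, that returns a matrix with error $\epsilon$ with probability at least $1-\delta$. If $q=0$, it also returns a matrix with signed error $\epsilon$.*

The algorithm halves its error in each round. The current estimate identifies the heavy parents of a node and bounds their weights, so monomials in those parents can be sampled by importance. The light parents are still unknown and may carry most of the total influence. Their weighted sum, however, is barely affected by reporting noise.

A direct regression for this sum would need the unknown rates of the heavy parents. We instead learn one vector-valued predictor that serves for all possible values of those rates. A correction of constant degree then makes the error contract.

### 4.3 Reporting Rates and Edge Weights

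Call a node *interior* if it has a child and also has either a parent or a second child.

**Theorem 4.3 (The dark figure).** *Suppose that $q=0$ and that all nonzero weights have magnitude at least $\beta$. There is a constant $C_\beta=C(r,\gamma,\beta)$ with the following property. If $T\ge C_\beta\log(M/\delta)$, there are estimators such that, with probability at least $1-\delta$,*
$$|\hat p_j-p_j|\le C_\beta\sqrt{\log(M/\delta)/T}\qquad\text{for every interior node }j .$$
*Suppose further that every non-isolated node is interior, or that the rates are known to be equal and some node is interior. Then, on the same event,*
$$\|\hat A-A\|_F^2\le C_\beta\|A\|_0\log(M/\delta)/T .$$

## 5 Conclusion

The graph of a BAR process can be learned in polynomial time with no knowledge of the reporting rates beyond a lower bound on their quality.

The optimality statement concerns $M$ and $\beta$ at fixed $(r,\gamma)$. Our constants, including the exponent in Theorem 4.2, grow very quickly with $r/\gamma$, and we do not claim that the algorithm is practical. The constant in Theorem 4.3 is exponential in $1/\beta$. We leave open whether the additive term in Theorem 4.2 can be removed, and whether signs can be recovered at the same cost when false alarms occur.

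# Supplementary Material

Section A fixes notation. Sections B and C state and prove the statistical results. Sections D and E do the same for the algorithm.

## A Notation and Preliminary Remarks

Put $\lambda=\sqrt{\log(M/\delta)/T}$. After rescaling $\epsilon$, it suffices in Theorems 4.1 and 4.2 to obtain error $C\epsilon$ when $\lambda\le\epsilon$ and $\epsilon$ is below a small constant.

**The reference law.** Let $\bar E$ denote expectation over a fresh window. In this window $X^-$ is drawn uniformly from $X_0,\dots,X_{T-1}$, and $X,X^+,Z^-,Z,Z^+$ are then generated by the model. For each realization of the data this is an ordinary probability law. Data-dependent functions are held fixed inside $\bar E$.

**A norm.** For a multilinear polynomial $F=\sum_SF_SZ_S$ in the observed variables of a window, put
$$\|F\|=\sum_S2^{|S|}|F_S|.$$
This norm is submultiplicative and dominates the supremum norm. By the *coefficient sum* of a polynomial we mean the sum of the absolute values of its coefficients.

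We have $|\tilde X_i|\le1/\gamma$ and $\|\tilde X_i\|\le3/\gamma$. Hence, for affine $\theta$ with coefficient sum at most $r$,
$$\|\widetilde{\theta^n}\|\le(3r/\gamma)^n\le\ell^n. \tag{A.1}$$
If $F$ and $F'$ involve disjoint coordinates, then $\widetilde{FF'}=\tilde F\tilde F'$.

**Targets.** We call $\phi^*,\psi^*,f^*$ the *targets*. Each has the form $\widetilde{G(\theta)}$, with $G$ holomorphic and bounded by $B_0$ on $|z|\le4\ell$. By (A.1) and Cauchy's estimate, a target has norm at most $2B_0$. Truncating the Taylor series of $G$ at degree $d$ preserves this bound and changes the target by at most $B_04^{-d}$.

**A weight.** Let $\mu_j=\sigma(\theta_j(X^-))$ and
$$\omega=(p_m-q_m)(1-\mu_j)\int_0^1\sigma'\big(\theta^1(X)-vA_{mj}\big)\,dv .$$
Since $1-\mu_j\ge e^{-r}/2$ and $\sigma'\ge e^{-r}/4$ on $[-r,r]$, we have $c_1\le\omega\le1$. Finally, put $\bar h=\mathbb E[h^*\mid X]$.

## B Statistical Results

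**Lemma B.1 (Cancelling the poles).** *There is a constant $B_0\ge1+e^{4\ell}$ with the following property. For every affine $\theta$ with coefficient sum at most $r$, there is an entire function $P$, real on $\mathbb R$, such that $P$ and $P\sigma$ are holomorphic and bounded by $B_0$ on $|z|\le4\ell$, and*
$$\mathbb E\big[\,|\widetilde{P(\theta)}-1|\ \big|\ X=x\big]\le c_1/8\qquad\text{for all }x .$$

**Lemma B.2 (Orthogonality).** *We have $|\bar h|\le|A_{mj}|$, and $\bar h=0$ when $X_j=1$. Let $\phi$ be any function of $Z$ that ignores $Z_j$, let $f$ be any function of $Z^-$, and let $i\in\{0,1\}$. Then each of*
$$\phi g^*,\qquad \phi\,(Z_m^+g^*-A_{mj}\omega),\qquad (h^*-\bar h)Z_j^{\,i}f \tag{B.1}$$
*has mean zero under $\bar E$.*

Call $1$, $g^*$, $Z_m^+g^*-A_{mj}\omega$, $h^*-\bar h$ and $|\phi^*-1|$, over all pairs $(m,j)$, the *basic factors*. They are bounded by $C$.

**Lemma B.3 (Concentration).** *For a fixed function $F$ of the window with $|F|\le1$,*
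$$\mathbb P(|\hat EF-\bar EF|>u)\le2e^{-Tu^2/6}. \tag{B.2}$$
*There is an event $\mathcal E$, of probability at least $1-\delta/2$, on which*
$$|(\hat E-\bar E)(\Xi F)|\le C\lambda\|F\|$$
*for every basic factor $\Xi$ and every polynomial $F$ in the observed variables.*

**Definition 2.** Dictionaries have *quality* $\eta$ if the following hold for every pair $(m,j)$.

- **(Q1)** The targets $\phi^*,\psi^*$ are within $\eta$ of $\mathcal V(\mathcal D_{mj})$, and $f^*$ is within $\eta$ of $\mathcal V(\mathcal D_j)$. The distance between $F$ and $F'$ is $T^{-1}\sum_{t=0}^T|F(Z_t)-F'(Z_t)|$.
- **(Q2)** The functions in (B.1) have empirical means of magnitude at most $\eta$, for all $\phi\in\mathcal V(\mathcal D_{mj})$ and $f\in\mathcal V(\mathcal D_j)$.

**Lemma B.4 (From dictionaries to edges).** *On $\mathcal E$, dictionaries of quality $\eta\le c_1/4$ give a matrix $D$ with error $C\eta$. If $q=0$, they give a matrix $\Gamma$ with signed error $C\eta$. The constant does not depend on the budget $N$.*

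## C Proofs of Statistical Results

### C.1 Proof of Theorem 4.1

**Part 1: Upper bound.** Work on $\mathcal E$. The truncated targets of Section A give (Q1) with $\eta=\epsilon$. Every dictionary element has norm at most one, so every element of $\mathcal V$ has norm at most $B$. Lemmas B.2 and B.3 then give (Q2) with $\eta=C\lambda$. Now apply Lemma B.4.

**Part 2: Lower bound.** Fix $X_0$ and $\nu=0$. Consider the $M$ networks whose only nonzero entry is $A_{1j}=\beta$, for $j=1,\dots,M$. Because $\sigma'\le1/4$, each complete-data law has Kullback–Leibler divergence at most $(T+1)\beta^2/8$ from the law of the empty network. By Fano's inequality, the error probability is at least
$$1-\frac{(T+1)\beta^2/8+\log2}{\log M}.$$
For $M\ge16$, this is at most $1/4$ only if $T+1\ge4\beta^{-2}\log M$. ∎

### C.2 Proof of Theorem 4.3

Constants in this proof may depend on $\beta$. Work on $\mathcal E$, where Theorem 4.1 gives the graph. Each node has at most $r/\beta$ parents.

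Under $\bar E$, every pattern on boundedly many coordinates of $X$ has probability at least $c$, even conditionally on $X^-$. Patterns of $X^-$ also have probability at least $c$. Indeed, if $F$ is the indicator of such a pattern, then consecutive terms in the list
$$\bar EF(X^-),\quad \hat E\tilde F(Z^-),\quad \hat E\tilde F(Z),\quad \bar EF(X)$$
differ by $O(\lambda)$.

Let $j$ be interior, with child $m$, and put $Y=Z_m^+$. We define a variable $Y'$ and a conditioning event.

- If $j$ has a parent $i$, put $Y'=Z_i^-$. Condition on $Z_l=1$ for the parents $l\ne j$ of $m$, and on $Z_l^-=1$ for the parents $l\ne i$ of $j$.
- Otherwise $j$ has a second child $m'$. Put $Y'=Z_{m'}^+$, and condition on $Z_l=1$ for all parents $l\ne j$ of $m$ or $m'$.

The event has probability at least $c$, and it forces the corresponding latent coordinates to equal one. Under the conditional law, $Y,Y',Z_j$ are therefore independent given $X_j$. Since $X_j$ is binary,
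$$\mathrm{Cov}(Y,Y')=\frac{\mathrm{Cov}(Y,X_j)\,\mathrm{Cov}(Y',X_j)}{\mathrm{Var}(X_j)}.$$
Each covariance on the right is the product of a reporting rate, the variance of a latent coordinate, and the increment of $\sigma$ along an edge. Each thus has magnitude at least $c$. It follows that
$$\frac{\mathrm{Cov}(Y,Z_j)\,\mathrm{Cov}(Y',Z_j)}{\mathrm{Cov}(Y,Y')}=p_j^2\,\mathrm{Var}(X_j)=\mathbb EZ_j\,(p_j-\mathbb EZ_j).$$
Solve for $p_j$ and substitute empirical moments. These moments have bounded degree and all denominators are bounded away from zero, so the error is $O(\lambda)$.

Now take an edge $j\to m$ for which both rates have been estimated. Condition on $Z_l=1$ for the other parents of $m$. The joint law of $(X_j,X_m^+)$ is determined by the conditional means of $Z_j/p_j$, $Z_m^+/p_m$ and their product. Its four probabilities are at least $c$, and its log odds ratio is $A_{mj}$. Substitution gives error $O(\lambda)$. Setting the non-edges to zero and summing squares finishes the proof. ∎

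### C.3 Proof of Lemma B.1

Let $n_0=\lceil\ell\rceil$. For a frequency $\xi\ge1$, put
$$P(z)=\prod_{n=1}^{n_0}\left(1-\frac{\cos\xi z}{\cosh((2n-1)\pi\xi)}\right).$$
This vanishes at every pole of $\sigma$ in $|z|\le2\pi n_0$, and those poles are simple. Suppose $\xi$ lies in a fixed interval $[\xi_0,\xi_1]$. The maximum principle on this disc then gives a uniform bound $B_0$ for $P$ and $P\sigma$.

Expanding the product gives $P(z)-1=\sum_{|k|\le n_0}\alpha_ke^{ik\xi z}$, where
$$\sum_k|\alpha_k|\le\prod_n\big(1+2e^{-(2n-1)\pi\xi}\big)-1\le3e^{-\pi\xi}.$$

Let $a_l$ be the slopes of $\theta$, and put $\Psi(\xi)=\sum_l\min(1,\xi^2a_l^2)$. Up to a factor of modulus one,
$$\widetilde{e^{ik\xi\theta}}=\prod_l\big(1+(e^{ik\xi a_l}-1)\tilde X_l\big).$$
Given $X$, the factors are independent and their means have modulus one. Also $\mathrm{Var}(\tilde X_l\mid X)\le1/(4\gamma^2)$. Therefore
$$\mathbb E\Big[\big|\widetilde{e^{ik\xi\theta}}\big|^2\,\Big|\,X\Big]\le\prod_l\Big(1+\frac{|e^{ik\xi a_l}-1|^2}{4\gamma^2}\Big)\le\exp\big(n_0^2\Psi(\xi)/\gamma^2\big).$$

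We choose the frequency by averaging. Direct integration gives
$$\int_0^\infty\frac{\Psi(\xi)}{\xi}\,\frac{d\xi}{\xi}=2\sum_l|a_l|\le2r.$$
With $\xi_1=\xi_0\exp(2rn_0^2/\gamma^2)$, some $\xi\in[\xi_0,\xi_1]$ therefore satisfies $n_0^2\Psi(\xi)/\gamma^2\le\xi$. For this frequency,
$$\mathbb E\big[|\widetilde{P(\theta)}-1|\,\big|\,X\big]\le3e^{-\pi\xi}e^{\xi/2}\le3e^{-2\xi_0}.$$
Take $\xi_0=\log(24/c_1)$. ∎

### C.4 Proof of Lemma B.2

By unbiasedness,
$$\bar h=(p_m-q_m)P(\theta^1)\big(\sigma(\theta_m)-\sigma(\theta^1)\big).$$
This vanishes when $X_j=1$. Lemma B.1 and Jensen's inequality give $|P(\theta^1)|\le2$, so $|\bar h|\le|A_{mj}|$. Given $X$, the residual $h^*$ is independent of $(Z_j,Z^-)$. This handles the third function in (B.1).

Given the latent variables, $g^*$ is independent of $(\phi,Z_m^+)$ and has mean $X_j/\mu_j-1$. Next condition on $X^-$ and on all coordinates of $X$ and $Z$ other than $j$. The variable $X_j$ remains Bernoulli$(\mu_j)$. Hence $X_j/\mu_j-1$ has conditional mean zero, and its product with $Z_m^+$ has conditional mean
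$$(p_m-q_m)(1-\mu_j)\big(\sigma(\theta^1)-\sigma(\theta^1-A_{mj})\big)=A_{mj}\omega .$$
This handles the other two functions. ∎

### C.5 Proof of Lemma B.3

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$ and $Z_0,\dots,Z_{t-1}$. Let $F_t$ be the value of $F$ on the window centered at $t$. Then $F_t$ is $\mathcal F_{t+2}$-measurable, and
$$\bar EF=\frac1T\sum_{t=1}^T\mathbb E[F_t\mid\mathcal F_{t-1}].$$
The centered terms form a martingale difference sequence within each residue class of $t$ modulo $3$. Hoeffding's lemma and Hölder's inequality give
$$\mathbb E\exp\big(vT(\hat E-\bar E)F\big)\le e^{3v^2T/2},$$
which implies (B.2).

There are at most $5M^2$ basic factors and at most $(3M)^n$ monomials of degree $n$. Apply (B.2) to each product, with deviation $C\lambda\sqrt{n+1}\le C\lambda2^n$. For large $C$, the failure probabilities sum to at most $\delta/2$. The bound extends to all polynomials by linearity. ∎

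### C.6 Proof of Lemma B.4

On $\mathcal E$ we have $\hat E|\phi^*-1|\le c_1/8+C\lambda\le c_1/4$. So (Q1) provides $h\in\mathcal R$ with $\hat E|h-h^*|\le2\eta$. By (Q2), every $f\in\mathcal V(\mathcal D_j)$ satisfies
$$|\hat E[hZ_j^{\,i}f]|\le|\hat E[\bar hZ_j^{\,i}f]|+(2B+1)\eta. \tag{C.1}$$
Thus $D_{mj}\le B|A_{mj}|+C\eta$.

Now let $h=Z_m^+\phi-\psi$ be any element of $\mathcal R$. Since $c_1\le\omega\le1$, the constraint on $\phi$ gives $c_1/2\le\hat E[\phi\omega]\le2$. By (Q2),
$$\big|\hat E[hg^*]-A_{mj}\hat E[\phi\omega]\big|\le2\eta.$$
Replace $f^*$ by its approximation $f$ from (Q1). As $|h|\le2B$ on the sample, we obtain
$$\left|\frac{\hat E[hZ_jf]-q_j\hat E[hf]}{p_j-q_j}-\hat Eh-A_{mj}\hat E[\phi\omega]\right|\le C\eta. \tag{C.2}$$
For the minimizer in (3.1), the first two terms total at most $3D_{mj}/\gamma$ in magnitude. Hence $D_{mj}\ge(\gamma c_1/6)|A_{mj}|-C\eta$.

If $q=0$, then $\bar hZ_j=0$. By (C.1), the program with only $i=1$ has value at most $C\eta$. Applying (C.2) to its minimizer gives $|\Gamma_{mj}-A_{mj}\hat E[\phi\omega]|\le C\eta$. ∎

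## D Optimization Results

We describe one round of the algorithm. It starts from a matrix $D$ with error $\Delta\in[\epsilon,r]$.

**Heavy and light coordinates.** Fix $(m,j)$ and define
$$H=\{l:D_{ml}>2\Delta\}\cup\{j\},\qquad L=\{1,\dots,M\}\setminus H .$$
Put $w_j=r$, and $w_l=2\kappa D_{ml}$ for the other $l\in H$. For those $l$, Definition 1 gives $\Delta/\kappa<|A_{ml}|\le w_l\le4\kappa^2|A_{ml}|$. For $l\in L$, it gives $|A_{ml}|\le3\kappa\Delta$. Consequently
$$|H|\le C/\epsilon,\qquad \sum_{l\in H}w_l\le C,\qquad \sum_{l\in L}A_{ml}^2\le C\Delta. \tag{D.1}$$

Write $\theta_m=\theta_H+s$, where $s=\sum_{l\in L}A_{ml}x_l$. Let $\vartheta$ stand for either $\theta_H$ or $\theta_H$ with $x_j$ set to $1$. The targets $\phi^*,\psi^*$ of the pair $(m,j)$, and the target $f^*$ of node $m$, all have the form $\widetilde{G(\vartheta+s)}$.

We build one dictionary for each pair. Its elements that ignore coordinate $j$ form $\mathcal D_{mj}$. The whole dictionary for the pair $(m,m)$ serves as $\mathcal D_m$.

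**Surrogates for the light sum.** Define
$$U=\tilde X_m^+\,\widetilde{e^{-\theta_H}},\qquad V=1-\tilde X_m^+ .$$
Conditionally on $X$ and $(Z_l)_{l\in L}$, their means are
$$(1-\sigma(\theta_m))e^{s}\qquad\text{and}\qquad1-\sigma(\theta_m). \tag{D.2}$$
Both lie in $[1/b,b]$, where $b=2e^{2r}$.

A *surrogate* is a pair $(\hat s,\chi)$ of functions of $(Z_l)_{l\in L}$ with $|\hat s|\le\ell$ and $0\le\chi\le1$. Its loss is
$$\mathcal L=\chi(\hat s-\tilde s)^2+1-\chi .$$

**Lemma D.1 (A certificate).** *If $\bar E[\chi(V-Ue^{-\hat s})(\hat s-\tilde s)]\le C\Delta$, then $\bar E[\chi(\hat s-\tilde s)^2]\le C'\Delta$.*

Fix an integer $k\ge1$ and let $d=\lceil\log_2(1/\epsilon)\rceil$. Put
$$Q_n=\begin{cases}\widetilde{s^n},&n\le k,\\ \chi\big(\hat s^n+n\hat s^{n-1}(\tilde s-\hat s)\big),&n>k.\end{cases}$$

**Lemma D.2 (Contraction).** *Suppose $\hat E\mathcal L\le C\Delta$. In the distance of (Q1), each target $\widetilde{G(\vartheta+s)}$ lies within*
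$$Ck^22^{-k}\Delta+C\epsilon \tag{D.3}$$
*of a function*
$$\sum_{i,n\le d}c_{in}\,\widetilde{\vartheta^i}\,Q_n,\qquad |c_{in}|\le B_0(2\ell)^{-i-n}. \tag{D.4}$$

**Lemma D.3 (Large networks).** *Suppose $\log(M/\delta)\ge\epsilon^{-2}$. On $\mathcal E$, dictionaries of quality (D.3) can be built in time $\mathrm{poly}(M^k,T,1/\delta)$.*

**Lemma D.4 (High accuracy).** *Suppose $\log(M/\delta)\le\epsilon^{-2}$ and $T\ge\epsilon^{-C_k}$, for a suitable constant $C_k=C(r,\gamma,k)$. There is an event $\mathcal E'$ of probability at least $1-\delta/4$, not depending on $D$, with the following property. On $\mathcal E'$, a randomized procedure builds dictionaries of quality (D.3) in time $\mathrm{poly}(M^k,T)$. It fails with probability at most $\delta\epsilon^2$ over its own randomness.*

In all three lemmas, the constant multiplying $k^22^{-k}\Delta$ does not depend on $k$.

## E Proofs of Optimization Results

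### E.1 Proof of Theorem 4.2

Discard any observations beyond the required number. Start with $D=0$, which has error $\Delta=r$. In each round, build dictionaries by Lemma D.3 or Lemma D.4 and solve (3.1).

Choose the constant $k$ large. For small $\epsilon$, the quantity (D.3) is then at most $c_1/4$ for every $\Delta\le r$. By Lemma B.4, the new error is at most
$$Ck^22^{-k}\Delta+C\epsilon\le\Delta/4+C_2\epsilon ,$$
for a constant $C_2\ge1$. This is at most $\Delta/2$ while $\Delta\ge4C_2\epsilon$. After $O(\log(1/\epsilon))$ rounds, the error is $O(\epsilon)$. When $q=0$, the last dictionaries also give signed error $O(\epsilon)$.

The same data can be used in every round, because $\mathcal E$ and $\mathcal E'$ do not depend on $D$. The total failure probability is at most $3\delta/4+C\delta\epsilon^2\log(1/\epsilon)\le\delta$. Each round builds and solves $O(M^2)$ linear programs of polynomial size. If the stated time bound is exceeded, which can happen only on the failure event, the algorithm stops. ∎

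### E.2 Proof of Lemma D.1

By (D.2), the conditional mean of $V-Ue^{-\hat s}$ is
$$(1-\sigma(\theta_m))(1-e^{s-\hat s})=\varrho\,(\hat s-s),\qquad c\le\varrho\le C .$$
We also have $2(\hat s-s)(\hat s-\tilde s)\ge(\hat s-\tilde s)^2-(s-\tilde s)^2$. Finally, independence of the reports and (D.1) give
$$\bar E(s-\tilde s)^2\le\gamma^{-2}\sum_{l\in L}A_{ml}^2\le C\Delta.$$
Combining these three facts proves the lemma. ∎

### E.3 Proof of Lemma D.2

Expand $G(x+z)=\sum_{i,n}c_{in}x^iz^n$. Cauchy's estimate on the bidisc of radius $2\ell$ gives the bound on $c_{in}$. Since $\vartheta$ and $s$ involve disjoint coordinates, the target equals $\sum c_{in}\widetilde{\vartheta^i}\,\widetilde{s^n}$. By (A.1), the terms with $i>d$ or $n>d$ total at most $C\epsilon$.

Expand $\widetilde{s^n}$ and $\tilde s^{\,n}$ over $n$-tuples of coordinates. They differ only on tuples with a repeated entry, so
$$|\widetilde{s^n}-\tilde s^{\,n}|\le2\gamma^{-n}\binom n2r^{n-2}\sum_{l\in L}A_{ml}^2\le Cn^2\ell^n\Delta .$$
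For $n>k$, Taylor's theorem gives $|\tilde s^{\,n}-Q_n|\le n^2\ell^n\mathcal L$. The total pointwise error is therefore at most
$$C\epsilon+C(\Delta+\mathcal L)\sum_{n>k}n^22^{-n}.$$
Average this over the sample. The extra term $t=0$ contributes at most $C/T\le C\epsilon$. ∎

### E.4 Proof of Lemma D.3

The functions $U,V$ depend on at most $3|H|+3$ parameters: $\nu_m,p_m,q_m$, and $A_{ml},p_l,q_l$ for $l\in H$. Their partial derivatives are bounded by $C$ on the convex set of allowed parameters. We can therefore enumerate
$$\exp\big(C\epsilon^{-1}\log(1/\epsilon)\big)\le(M/\delta)^C$$
candidates $(U',V')$, one of which is uniformly within $\epsilon$ of $(U,V)$.

Let $\mathcal S$ be the polytope of affine functions of $(Z_l)_{l\in L}$ with norm at most $\ell$. It contains $\tilde s$. For each candidate, run the Frank–Wolfe method on the objective $u\mapsto\hat E[U'e^{-u}+V'u]$ over $\mathcal S$. Stop when the iterate $\hat s$ satisfies
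$$\max_{u\in\mathcal S}\hat E[(V'-U'e^{-\hat s})(\hat s-u)]\le\epsilon .$$
Convexity is not needed here. The objective and its second derivatives along segments of $\mathcal S$ are bounded by $C$. While the condition fails, a step of size $c\epsilon$ toward a maximizing vertex lowers the objective by $c'\epsilon^2$. So $C\epsilon^{-2}$ steps suffice.

For the accurate candidate, take $u=\tilde s$ and replace $(U',V')$ by $(U,V)$, at a cost of $C\epsilon$. All functions involved have norm at most $C$. On $\mathcal E$ we may therefore pass to $\bar E$, apply Lemma D.1 with $\chi=1$, and return to $\hat E$. This gives $\hat E\mathcal L\le C\Delta$.

The dictionary consists of
$$2^{-|S|-|S'|}Z_SZ_{S'}(\hat s/\ell)^n,\qquad S\subseteq H,\quad S'\subseteq L,\quad |S'|\le k,\quad n\le d,$$
over all computed $\hat s$, with budget $N=B$. Its size is at most $M^k(M/\delta)^C$. The function (D.4) is a combination of these elements with coefficient sum at most
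$$B_0\sum_{i,n}2^{-i-n}(2n+1)=12B_0.$$
When $\vartheta$ ignores coordinate $j$, only elements that ignore $j$ are used. Lemma D.2 now gives (Q1). Every element has norm at most one, so (Q2) follows as in Section C.1. ∎

### E.5 Proof of Lemma D.4

We use Maurey's sampling argument in the following form. Suppose $F$ is the mean of a random function bounded by $K$. By Hoeffding's inequality, the average of $n$ independent copies is within $\epsilon$ of $F$ at $n'$ given points, except with probability $2n'e^{-n\epsilon^2/(2K^2)}$.

Since $\log(M/\delta)\le\epsilon^{-2}$, lists of size $\mathrm{poly}(1/\epsilon)$ make the sampling failures below total at most $\delta\epsilon^2$ over all pairs $(m,j)$. The final list, in Part 5, needs an additional factor $\log T$.

**Part 1: A short list of heavy monomials.** Generate a random set $S\subseteq H$ as follows. Choose $n\ge0$ with probability $2^{-n-1}$, draw $n$ independent coordinates with probabilities proportional to $w$, and let $S$ be the set of coordinates drawn. Its law $\Pi$ satisfies
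$$\Pi(S)\ge2^{-|S|-1}\,|S|!\prod_{l\in S}\frac{w_l}{\|w\|_1}.$$

In the expansion of $\widetilde{\vartheta^i}$ over tuples, only tuples containing all of $S$ contribute to the coefficient of $Z_S$. That coefficient therefore has magnitude at most
$$(r/\gamma)^i\binom{i}{|S|}|S|!\prod_{l\in S}w_l\le C^{i+1}\Pi(S).$$
Summing the exponential series shows that the coefficients of $\widetilde{e^{-\theta_H}}$ have magnitude at most $C\,\Pi(S)$.

Draw $S_1,\dots,S_{n_1}$ from $\Pi$, with $n_1=\epsilon^{-C}$. Apply the sampling bound at all $2^{|H|}$ points, weighting each monomial by its coefficient divided by $\Pi(S)$. This has two consequences.

First, for $i\le d$, the function $\ell^{-i}\widetilde{\vartheta^i}$ is uniformly within $\epsilon$ of a combination of the $Z_{S_a}$ with coefficient sum at most $\epsilon^{-C}$. If $\vartheta$ ignores coordinate $j$, this combination uses only sets that omit $j$.

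Second, index the $4n_1$ functions $Z_{S_a}^{\,i}(Z_m^+)^{i'}$, with $i,i'\in\{0,1\}$, as $Y_\iota$. There are numbers $u_\iota,v_\iota$, bounded by a constant $K\ge4b$, such that
$$|U-\operatorname{avg}_\iota u_\iota Y_\iota|\le C\epsilon,\qquad V=\operatorname{avg}_\iota v_\iota Y_\iota . \tag{E.1}$$
The algorithm knows the functions $Y_\iota$. It never needs the numbers $u_\iota,v_\iota$.

**Part 2: Polynomial substitutes for the logarithm.** Consider a binomial tail probability with $d_1$ trials and success probability $(x+K)/(2K)$. It is a polynomial in $x$ with coefficient sum at most $C^{d_1}$, and it takes values in $[0,1]$ on $[-K,K]$. By Hoeffding's inequality, there are two such polynomials that satisfy the following up to error $e^{-cd_1}$:

- $\chi_1(x)=0$ for $x\le1/(4b)$, and $\chi_1(x)=1$ for $x\ge1/(2b)$;
- $\chi_2(x)=1$ for $x\le2b$, and $\chi_2(x)=0$ for $x\ge4b$.

Put $\chi_0(x,x')=\chi_1(x)\chi_2(x)\chi_1(x')\chi_2(x')$. Let $\Lambda(x,x')=\log x-\log x'$, with both arguments first clipped to $[1/(4b),4b]$.

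Call a function on $[-K,K]^2$ *tame* if it is bounded by $C$ and lies uniformly within $\epsilon$ of a polynomial of degree at most $d'=C\log(1/\epsilon)$ with coefficient sum at most $\epsilon^{-C}$.

We claim that, for a suitable $d_1=C\log(1/\epsilon)$, the function $\chi_0J(\Lambda)$ is tame whenever $J(z)$ is $e^{-z}$, $ze^{-z}$ or $(z/\ell)^n$. The constants are uniform in $n$.

To prove this, consider the complex bidisc with center $(4b,4b)$ and radius $4b-1/(8b)$. There,
$$|\log x-\log x'|\le2\log(8b)+\pi\le\ell .$$
Hence $J(\log x-\log x')$ is holomorphic and bounded by $C$ on the bidisc. Its Taylor polynomial of degree $d_2=C\log(1/\epsilon)$ is accurate to $\epsilon$ on the square $[1/(4b),4b]^2$. The coefficient sum of this polynomial, and its values on $[-K,K]^2$, are at most $C^{d_2}$. Outside the square, $\chi_0\le e^{-cd_1}$. Multiplying the polynomial by $\chi_0$, with $d_1$ a large multiple of $d_2$, proves the claim.

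We also take $d_1$ large enough that $e^{-cd_1}\le\epsilon$. The polynomials $1-\chi_1$ and $1-\chi_2$, in either variable, are tame as well.

**Part 3: Predicting the list from the light coordinates.** We construct functions $y_\iota$ of $(Z_l)_{l\in L}$ with values in $[0,1]$, starting from zero. For a tuple $I$ of indices, let $y_I$ be the product of the corresponding functions. A *random tuple* has length uniform on $\{0,\dots,d'\}$ and independent uniform entries. Define
$$\hat U=\operatorname{avg}_\iota u_\iota y_\iota,\qquad \hat V=\operatorname{avg}_\iota v_\iota y_\iota .$$
Expanding powers of these averages shows that every tame $F$ satisfies
$$\big|F(\hat U,\hat V)-\mathbb E_I[\alpha_Iy_I]\big|\le\epsilon\qquad\text{for some numbers }|\alpha_I|\le\epsilon^{-C}, \tag{E.2}$$
because $K^{d'}\le\epsilon^{-C}$. These bounds do not depend on how the $y_\iota$ are chosen.

Let $\tau$ be a sufficiently high power of $\epsilon$, rounded so that $1/\tau$ is an integer. Let $z$ range over the constant $1$ and the variables $Z_l$ with $l\in L$. Repeat the following step.

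> Draw $\mathrm{poly}(1/\tau)$ fresh pairs $(\iota,I)$, with $\iota$ uniform and $I$ an independent random tuple. Look for a pair and a choice of $z$ with $|\hat E[(Y_\iota-y_\iota)y_Iz]|>\tau$. If there is none, stop. Otherwise add $\pm\tau y_Iz$ to $y_\iota$, using the sign of this correlation. Clip the result to $[0,1]$ and round it to a multiple of $\tau^2/4$.

Consider the potential $\sum_\iota\hat E(Y_\iota-y_\iota)^2$. The addition lowers it by at least $\tau^2$. Clipping cannot raise it, and rounding raises it by at most $\tau^2/4$. So there are at most $8n_1/\tau^2$ updates.

At any step where violating pairs have probability above $\tau$, one is found except with exponentially small probability. On termination, therefore,
$$\mathbb E_{\iota,I}\max_z\big|\hat E[(Y_\iota-y_\iota)y_Iz]\big|\le2\tau. \tag{E.3}$$

The functions $y_\iota$ are determined by the sequence of updates. Each update is specified by $\iota$, $I$, a sign and $z$. Since $\log M\le\epsilon^{-2}$, all possible products of at most $d'+1$ of these functions lie in a fixed family $\mathcal Y$ of size $\exp(\epsilon^{-C})$.

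Let $\mathcal E'$ be the event that
$$|(\hat E-\bar E)(\Xi\,Z_S\,y)|\le\tau \tag{E.4}$$
for every basic factor $\Xi$, every monomial $Z_S$ of the window with degree at most $k+C/\epsilon$, and every $y\in\mathcal Y$ evaluated at $Z$ or at $Z^-$. By (B.2) and a union bound, $\mathcal E'$ has probability at least $1-\delta/4$ when $T\ge\epsilon^{-C_k}$.

Combining (E.1)–(E.4) gives, for every tame $F$ and every $z$,
$$\big|\bar E[(U-\hat U)F(\hat U,\hat V)z]\big|+\big|\bar E[(V-\hat V)F(\hat U,\hat V)z]\big|\le C\epsilon. \tag{E.5}$$
The same bound holds with $\tilde s$ in place of $z$, since $\tilde s$ is affine with coefficient sum at most $\ell$.

**Part 4: A good surrogate exists.** Take $\hat s=\Lambda(\hat U,\hat V)$ and $\chi=\chi_0(\hat U,\hat V)$.

Apply (E.5) with $F=1-\chi_1(\hat U)$ and $z=1$, and replace $U$ by its conditional mean (D.2). Where $\hat U<1/(2b)$, that mean exceeds $\hat U$ by at least $1/(2b)$. Elsewhere $F\le\epsilon$. Hence $\bar E[1-\chi_1(\hat U)]\le C\epsilon$.

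For $1-\chi_2(\hat U)$, use instead that the conditional mean is below $\hat U-b$ wherever $\hat U>2b$. The same two arguments apply to $\hat V$. Together they give
$$\bar E[1-\chi]\le C\epsilon .$$

Next, (E.5) and Part 2 give
$$\bar E[\chi(V-Ue^{-\hat s})(\hat s-\tilde s)]=\bar E[\chi(\hat V-\hat Ue^{-\hat s})(\hat s-\tilde s)]+O(\epsilon).$$
The integrand on the right vanishes when neither argument of $\Lambda$ is clipped. Otherwise $\chi\le\epsilon$. Both sides are therefore $O(\epsilon)$, and Lemma D.1 yields $\bar E\mathcal L\le C\Delta$.

By (E.2), $\mathcal L$ is uniformly within $C\epsilon$ of a combination of functions $y_Izz'$ with coefficient sum at most $\epsilon^{-C}$. So (E.4) gives $\hat E\mathcal L\le C\Delta$, and Lemma D.2 applies.

**Part 5: The dictionary.** Draw a fresh list of random tuples and add the empty tuple. By (E.2) and the sampling bound, each function $\chi(\hat s/\ell)^n$ with $n\le d$ is within $2\epsilon$, at all of $Z_0,\dots,Z_T$, of a combination of the listed $y_I$. The coefficient sum of this combination is at most $\epsilon^{-C}$.

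The dictionary consists of the constant $1$ and the products
$$Z_{S_a}Z_{S'}\,y_I,\qquad a\le n_1,\quad S'\subseteq L,\quad |S'|\le k,\quad I\text{ in the list}.$$
Its construction uses only the data, the current matrix $D$ and internal randomness. It takes time $\mathrm{poly}(M^k,T)$.

In (D.4), replace each $\ell^{-i}\widetilde{\vartheta^i}$ by its approximation from Part 1, and each $\chi(\hat s/\ell)^n$ by the approximation just obtained. On the sample this changes (D.4) by at most $C\epsilon$. Each approximation is bounded by $2$ there, so the result is bounded by
$$4B_0\sum_{i,n}2^{-i-n}(2n+1)=48B_0\le B .$$
The result is a combination of dictionary elements with coefficient sum at most $N=\epsilon^{-C}$. It uses only elements that ignore coordinate $j$ when $\vartheta$ does. This proves (Q1) with the quality (D.3).

Finally, $N$ is determined by the bounds in Part 1 and (E.2), which do not involve $\tau$. We may therefore choose $\tau\le\epsilon/N$. Lemma B.2 and (E.4) then give (Q2) with $\eta=\epsilon$. ∎
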